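# Dimension-free tests for additivity in quantile regression with randomized designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study tests for additivity of a conditional quantile when the experimenter can choose the covariates. We construct a randomized sequential design and a test that keeps its level in finite samples for arbitrary response distributions. If the conditional density is bounded below near the quantile, the test detects all bounded alternatives at an $L^2$-distance of order $\sqrt{\log n/n}$. No smoothness is needed, and the constants do not depend on the dimension. The distance may be taken under the uniform distribution or under a Gaussian copula with eigenvalues bounded away from zero and infinity. In the uniform case the rate is optimal on every Hölder class. In that case we also find the exact limit of the minimax type II error for finite-dimensional linear hypotheses with smooth regressors. The smoothness $s$ and the dimension $d$ enter this limit only through the constant $\sqrt{\pi e/2}\,(1+2s/d)$. For randomized designs drawn before any response is seen, the optimal rate is $\log n/\sqrt n$.

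**Keywords** Quantile regression · Additive models · Minimax testing · Sequential design · Sharp asymptotics

## 1 Introduction

Since the work of Koenker and Bassett (1978), conditional quantiles have been a standard way to describe how a response depends on a predictor. With many covariates a fully nonparametric fit is too imprecise, and additive models are a common compromise [see De Gooijer and Zerom (2003) or Horowitz and Lee (2005)]. Dette et al. (2015) proposed a test for checking such a model, based on a kernel statistic of residual signs. Their test meets the same difficulty that the additive model was meant to avoid. In dimension $d$ it detects local alternatives of size $n^{-1/2}g^{-d/4}$, where $g\to0$ is a bandwidth, and its analysis needs at least $d$ derivatives of the covariate density. For observational data some loss of this kind is unavoidable. Against alternatives of smoothness $s$, the classical lower bound for the separation rate is $n^{-2s/(4s+d)}$ [see Ermakov (1990) and Ingster and Suslina (2003), Abramovich et al. (2009) for additivity, and Ai et al. (2026) for quantile restrictions].

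The purpose of this paper is to show that this loss disappears when the covariates can be chosen. This is possible in many laboratory and simulation experiments. In the data example of Dette et al. (2015), for instance, the seven covariates are the ingredients of a concrete mixture. We prove that a randomized sequential design permits testing additivity at the rate $\sqrt{\log n/n}$, uniformly in $d$ and without smoothness. The alternatives must be bounded and satisfy a lower bound on the conditional density, but nothing is assumed under the null hypothesis. For comparison, the classical rate for $d=7$ and $s=2$ is $n^{-4/15}$.

We also determine what no design can achieve. Let $f_0$ be the lower bound on the density near the $\tau$-quantile, and consider Hölder alternatives whose squared distance from the hypothesis, under the uniform distribution, is at least $\lambda\,\tau(1-\tau)f_0^{-2}\log n/n$. Then the maximal type II error of every level $\alpha$ test is asymptotically at least

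$$
(1-\alpha)\exp\Big\{-\sqrt{\frac{\pi e}{2}}\,\Big(1+\frac{2s}{d}\Big)\lambda\Big\}. \tag{1}
$$

For finite-dimensional linear hypotheses with smooth regressors we show that (1) is attained. For the full additive hypothesis we obtain the exact rate but not the exact constant.

Earlier work on designs for lack-of-fit tests established optimality properties of the uniform design for particular tests and nonrandom designs [see Wiens (1991), Biedermann and Dette (2001)]. For *estimating* a Hölder function, sequential designs do not improve the minimax rate [Castro et al. (2005)].

Our construction draws on ideas from other areas. Exchanging coordinates between two random points is the basis of sensitivity analysis [Sobol' (1993)] and of tests for sums with noise-free queries [Dinur and Golubev (2019), Bogdanov and Wang (2020)]. Spreading a budget over geometric scales goes back to Levin [see Goldreich (2017)]. The closest statistical problem is the search for a rare biased coin [Malloy et al. (2013), Chandrasekaran and Karp (2014), Jamieson et al. (2016)]. There the biased coins share one bias, whereas here only the mean square of the biases is constrained. Square-root stopping boundaries were studied by Breiman (1967) and Shepp (1967). To our knowledge the rates obtained here, the limit (1) and the inequality for correlated covariates in Proposition 1 are new.

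Section 2 introduces the designs and the test. The main results are stated in Sect. 3, and Sect. 4 treats designs that cannot react to the responses. All proofs are in Appendices A–D.

## 2 Preliminaries: a rectangle test

Fix $\tau,\alpha\in(0,1)$, let $d\ge2$, and write $\ell=\log n$. A model is a conditional distribution function $F(y|x)$, $x\in[0,1]^d$. In a *sequential design* with $n$ runs, each point $X_i$ is a measurable function of the earlier observations and of auxiliary random variables. Given all of these, $Y_i$ has distribution $F(\cdot|X_i)$. In particular, a point may be replicated.

For a linear space $\mathcal M$ of functions we consider the hypothesis

$$
H_0(\mathcal M):\quad\text{there is } a\in\mathcal M \text{ with } F(a(x)-|x)\le\tau\le F(a(x)|x)\text{ for all }x .
$$

Additivity is the case $\mathcal M=\mathcal A$, the space of all sums $a_1(x_1)+\dots+a_d(x_d)$ of measurable functions. The departure of a quantile function $Q$ from the hypothesis is measured by

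$$
\Delta(Q,\mathcal M)=\inf_{a\in\mathcal M}\|Q-a\|_{L^2(\nu)},
$$

where $\nu$ is a known distribution that describes the covariate values of interest.

**Assumption 1** The measure $\nu$ is the Gaussian copula of a correlation matrix $\Sigma$ whose eigenvalues lie in $[1/\kappa,\kappa]$.

The case $\kappa=1$ is the uniform distribution. Theorem 1 uses no smoothness, so uniform marginals are only a normalization there.

Let $W\sim\mathcal N(0,\Sigma-\kappa^{-1}I)$ and $Z,Z'\sim\mathcal N(0,\kappa^{-1}I)$ be independent. Apply the standard normal distribution function to the coordinates of $W+Z$ and $W+Z'$, and call the resulting points $x^1$ and $x^2$. Obtain $x^3$ and $x^4$ by exchanging each coordinate of $x^1$ and $x^2$ independently with probability $1/2$. We call $(x^1,\dots,x^4)$ a *random rectangle*. Each corner has distribution $\nu$, and the contrast

$$
D=Q(x^1)+Q(x^2)-Q(x^3)-Q(x^4)
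$$

vanishes if $Q$ is additive. The converse holds in a quantitative form that is free of the dimension.

**Proposition 1** *Under Assumption 1 there is $\gamma>0$, depending only on $\kappa$, such that $E[D^2]\ge\gamma\,\Delta(Q,\mathcal A)^2$ for all $Q\in L^2(\nu)$. For $\kappa=1$ one can take $\gamma=2$.*

From $m$ replicates at a point, with empirical quantile function $\widehat F^{-1}$, form the interval

$$
I=\big[\widehat F^{-1}(\tau-\eta),\,\widehat F^{-1}(\tau+\eta)\big]. \tag{2}
$$

A *check* of a rectangle with parameters $(m,\eta)$ computes these intervals $I_1,\dots,I_4$ from fresh observations at the four corners. It raises a *flag* if there are no $y_i\in I_i$ with $y_1+y_2=y_3+y_4$.

Let $f_0,u_0>0$ satisfy $f_0u_0<\min(\tau,1-\tau)$. For $n\ge8$ let $J$ be the largest integer with $4^J\le n\ell^{-1/2}$, and put

$$
\eta_j=f_0u_02^{-j},\qquad m_j=\lceil 10/\eta_j^2\rceil,\qquad k_j=\Big\lceil\log_2\frac{n\ell}{\alpha4^j}\Big\rceil\qquad(j=1,\dots,J).
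$$

A *trial* consists of the following steps.

1. Draw a scale $j\in\{1,\dots,J\}$ with probability proportional to $4^{-j}$, and draw an independent random rectangle.
2. Check the rectangle up to $k_j$ times with parameters $(m_j,\eta_j)$. Abandon it as soon as at most half of the checks so far have raised a flag. With probability $1/k_j$, decided beforehand, this early stopping is switched off.
3. The trial *succeeds* if the rectangle is not abandoned and at least $k_j/8$ checks raise a flag.

The *rectangle test* performs independent trials and rejects additivity if a successful trial is completed within $n$ runs. It does not estimate the additive components.

## 3 Asymptotic theory

The following conditions are imposed only on the alternatives. Let $Q(x)$ be the $\tau$-quantile of $F(\cdot|x)$.

**Assumption 2** For all $x$ we have $|Q(x)|\le L$ and

$$
F(Q(x)+u|x)\ge\tau+f_0u,\qquad F(Q(x)-u|x)\le\tau-f_0u\qquad(0<u\le u_0).
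$$

**Assumption 3** The dimension $d$ and a number $s>0$ are fixed, and $\nu$ is uniform. The partial derivatives of $Q$ up to order $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

Consider the maximal type II error of a test over all models that satisfy Assumption 2 and $\Delta(Q,\mathcal M)\ge\rho$. Let $\beta_n(\mathcal M,\rho)$ be its infimum over all sequential designs and all tests of level $\alpha$ for $H_0(\mathcal M)$. We write $\beta_n^s(\mathcal M,\rho)$ if Assumption 3 is imposed as well, so that $\beta_n^s\le\beta_n$ for uniform $\nu$. For $\lambda>0$ put

$$
\sigma^2=\frac{\tau(1-\tau)}{f_0^2},\qquad \rho_n^2=\lambda\sigma^2\,\frac{\log n}{n}.
$$

**Theorem 1** *Let Assumption 1 hold.*

*(a) For every $n\ge8$ and every model satisfying $H_0(\mathcal A)$, the rectangle test rejects with probability at most $\alpha/\ell\le\alpha$.*

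*(b) There is $c>0$, depending only on $\tau,f_0,u_0,L$ and $\kappa$, with the following property. For every $\lambda>0$, the type II error of the test is at most $e^{-c\lambda}+o(1)$, uniformly over $d$, $\Sigma$ and all models that satisfy Assumption 2 and $\Delta(Q,\mathcal A)\ge\rho_n$. Moreover,*

$$
\limsup_{n\to\infty}\ \sup_{d,\Sigma}\ \beta_n(\mathcal A,\rho_n)\le(1-\alpha)e^{-c\lambda}.
$$

Thus the dimension may grow with $n$ at any speed. The next result shows that the logarithm is necessary, however smooth the alternatives are. We call $\mathcal M$ *parametric* if it is a finite-dimensional linear space of $C^\infty$ functions on $[0,1]^d$.

**Theorem 2** *Let $\mathcal M=\mathcal A$, or let $\mathcal M$ be parametric. For all $s,\lambda>0$,*

$$
\liminf_{n\to\infty}\beta_n^s(\mathcal M,\rho_n)\ge(1-\alpha)\exp\Big\{-\sqrt{\frac{\pi e}{2}}\Big(1+\frac{2s}{d}\Big)\lambda\Big\}.
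$$

Theorems 1 and 2 show that $\sqrt{\log n/n}$ is the minimax separation rate for additivity under the uniform distribution, both on every Hölder class and without smoothness. For parametric hypotheses, such as linear quantile regression, the lower bound is exact.

**Theorem 3** *If $\mathcal M$ is parametric, then for all $s,\lambda>0$,*

$$
\lim_{n\to\infty}\beta_n^s(\mathcal M,\rho_n)=(1-\alpha)\exp\Big\{-\sqrt{\frac{\pi e}{2}}\Big(1+\frac{2s}{d}\Big)\lambda\Big\}.
$$

**Remark 1** The optimal design in Theorem 3 rests on a simple rule. Draw a point at random, and replicate it for as long as the self-normalized sum of its residual signs exceeds *one*. After a randomization on the boundary, the probability of never stopping is exactly proportional to the squared positive part of the bias of the signs. This is why the $L^2$-distance governs the power.

For unbiased signs, the probability of continuing beyond $t$ replicates is asymptotically the same multiple of $\varphi(1)/t$, where $\varphi$ is the standard normal density. Summing over $t$ produces the logarithm. The two possible directions of a deviation then give the constant $1/(2\varphi(1))=\sqrt{\pi e/2}$. Smoothness only removes the range $t<n^{2s/(2s+d)}$ from the sum.

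**Remark 2** The model is fixed before the design is drawn, and this randomization is essential. A bounded interaction can vanish at all points of a given nonrandom design. It is also essential that replicates are independent given the covariates.

## 4 One-stage designs

In some experiments all runs must be planned in advance. We call a design *one-stage* if $(X_1,\dots,X_n)$ is drawn from an arbitrary joint distribution before any response is seen. Let $\bar\beta_n$ and $\bar\beta_n^s$ be the minimax errors over these designs, and put $\bar\rho_n^2=\lambda\sigma^2(\log n)^2/n$.

**Theorem 4** *There are $c>0$, depending only on $\tau,f_0,u_0,L,\kappa$, and $C<\infty$, depending only on $s,d$, such that for all $\lambda>0$*

$$
\limsup_{n\to\infty}\ \sup_{d,\Sigma}\ \bar\beta_n(\mathcal A,\bar\rho_n)\le(1-\alpha)e^{-c\lambda},\qquad
\liminf_{n\to\infty}\bar\beta_n^s(\mathcal A,\bar\rho_n)\ge(1-\alpha)e^{-C\lambda}.
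$$

*The supremum is over all $d$ and $\Sigma$ allowed by Assumption 1.*

Randomization and replication therefore suffice to remove the curse of dimensionality. Reacting to the responses gains a further factor of order $\sqrt{\log n}$.

The numerical constants in the rectangle test were chosen to keep the proof short, and we have not studied its power in small samples. The exact constant for the full additive hypothesis remains open.

## Appendix A: Proof of Theorem 1

The letters $c$ and $C$ denote positive constants that may change from line to line. In this appendix they do not depend on $d$. Other notation is local to each proof. All our upper bounds use the following lemma.

**Lemma 1** *Consider independent, identically distributed trials, each of which uses $N\le b$ runs and succeeds with probability $p>0$. If $\theta>0$ and $\theta e^{\theta b}E[N]\le p$, then the probability that no successful trial is completed within $n'$ runs is at most $e^{-\theta(n'-b)}$. In particular, it is at most $e^{-\vartheta}+o(1)$ if*

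$$
n'\sim n,\qquad b=o(n),\qquad E[N]\le(1/\vartheta+o(1))\,np .
$$

*Proof* We have $E[e^{\theta N}1\{\text{failure}\}]\le1-p+\theta e^{\theta b}E[N]\le1$. Hence the successive products of these variables form a nonnegative supermartingale. On the event in question, all completed trials fail and together use at least $n'-b$ runs. The maximal inequality gives the first claim. For the second, take $\theta=\vartheta'/n$ with $\vartheta'<\vartheta$. □

Hoeffding's inequality gives two properties of the interval (2) for $\eta\le f_0u_0/2$:

$$
\begin{aligned}
&P(a\notin I)\le2e^{-2m\eta^2}&&\text{for any $\tau$-quantile $a$ of }F(\cdot|x),\\
&P\big(I\not\subset[Q(x)-2\eta/f_0,\,Q(x)+2\eta/f_0]\big)\le2e^{-2m\eta^2}&&\text{under Assumption 2.}
\end{aligned}\tag{3}
$$

For the first, apply it to $\widehat F(a)$ and $\widehat F(a-)$. For the second, apply it to $\widehat F(Q(x)\pm2\eta/f_0)$.

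### The level

Under $H_0(\mathcal A)$ a check raises a flag with probability at most $8e^{-20}\le2^{-24}$, whatever the rectangle. A trial of scale $j$ therefore succeeds with probability at most $2^{k_j}2^{-3k_j}=4^{-k_j}$. It uses at least $4^j$ runs, so only the first $n4^{-j}$ trials of this scale can be completed. The rejection probability is at most

$$
\sum_{j\le J}n4^{-j}\Big(\frac{\alpha4^j}{n\ell}\Big)^2\le\frac43\,\alpha^2\ell^{-5/2}\le\frac{\alpha}{\ell}.
$$

### The power

Condition on the scale $j$ and the rectangle. Let $w$ be the probability of a flag and $p'$ the probability that the trial succeeds.

If $w\le1/4$, the expected number of checks is at most $1+\sum_{t\ge0}e^{-t/8}\le10$. If $w>1/4$, then at least $k_j/8$ of $k_j$ checks raise a flag with probability at least $1/7$. Since early stopping is switched off with probability $1/k_j$, this gives $p'\ge1/(7k_j)$. In both cases the expected number of checks is at most $10+7k_j^2p'$.

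Put $b=\max_j4m_jk_j^2$. Since $n4^{-j}\ge\ell^{1/2}$, we have $b=o(n)$. Scale $j$ has probability between $3\cdot4^{-j}$ and $4\cdot4^{-j}$, and therefore

$$
E[N]\le C\ell+7bp. \tag{4}
$$

If $|D|>8u_02^{-j}$, then $w\ge3/4$ by (3). In this case the flags stay in a strict majority forever with probability $2w-1\ge1/2$, so that $p'\ge1/2$. If $|D|>8u_02^{-J}$, the smallest such $j\ge1$ satisfies $4^{-j}\ge cD^2$, where for $j=1$ we use $|D|\le4L$. Proposition 1 and $4^{-J}=o(\rho_n^2)$ now give, for large $n$,

$$
p\ge c\,\big(E[D^2]-64u_0^2\,4^{-J}\big)\ge c\lambda\ell/n. \tag{5}
$$

By (4), (5) and Lemma 1, the type II error is at most $e^{-c\lambda}+o(1)$. Rejecting also on an independent event of probability $\alpha-\alpha/\ell$ keeps the level and gives the factor $1-\alpha$. It remains to prove the proposition.

### Proof of Proposition 1

Given $W$, the points $x^1,x^2$ are independent draws from a product measure. Let $Q=\sum_UQ_U$ be the Hoeffding decomposition under this measure [see Efron and Stein (1981)]. If $S$ is the set of exchanged coordinates, then $E[D^2|W,S]$ is four times the sum of $\|Q_U\|^2$ over the sets $U$ that meet both $S$ and $S^c$. A set with at least two elements does so with probability at least $1/2$. Writing $Q$ for $Q(x^1)$, we obtain $E[D^2]\ge2\mathcal E$, where

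$$
\mathcal E=\|Q\|^2-\|E[Q|W]\|^2-\sum_{j=1}^d\big(\|E[Q|W,Z_j]\|^2-\|E[Q|W]\|^2\big).
$$

For $\kappa=1$ we have $W=0$ and $\mathcal E=\Delta(Q,\mathcal A)^2$.

Now let $\kappa>1$ and $\zeta=\Sigma^{-1/2}(W+Z)$. Represent $Q$ by the symmetric tensors $T_k$ of its Hermite expansion in $\zeta$, normalized so that $\|Q\|^2=\sum_k\|T_k\|^2$. Suppose that we condition on variables that are jointly Gaussian with $\zeta$, and that the conditional mean of $\zeta$ has covariance $B$. By Mehler's formula, the conditional mean of $Q$ then has squared norm $\sum_k\langle T_k,B^{\otimes k}T_k\rangle$ [see Janson (1997)]. Define

$$
u_j=\Sigma^{-1/2}e_j,\quad v_j=\Sigma^{1/2}e_j,\quad B_0=I-\kappa^{-1}\Sigma^{-1},\quad B_j=\kappa^{-1}u_ju_j^T,\quad\theta=1-\kappa^{-2}.
$$

Then $\|v_j\|=1$, $\langle u_i,v_j\rangle=\delta_{ij}$, $\sum_{j=0}^dB_j=I$ and $0\le B_0\le\theta I$. It follows that $\mathcal E=\sum_k\langle T_k,H_kT_k\rangle$, where

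$$
H_k=I-B_0^{\otimes k}-\sum_{j=1}^dE_j^{(k)},\qquad E_j^{(k)}=(B_0+B_j)^{\otimes k}-B_0^{\otimes k}\ge0 .
$$

The operator $H_k$ is the sum of all products $B_{j_1}\otimes\dots\otimes B_{j_k}$ that contain two different nonzero indices. Hence $H_k\ge0$ and $\sum_jE_j^{(k)}\le I$. Moreover, $H_k$ vanishes on $\mathcal V_k=\mathrm{span}\{v_j^{\otimes k}\}$.

The tensor $v_j^{\otimes k}$ represents a function of the $j$th covariate alone. It therefore suffices to prove $\langle T,H_kT\rangle\ge c\,\mathrm{dist}(T,\mathcal V_k)^2$ with $c$ depending only on $\kappa$. For $k\le1$ the distance is zero.

Expand $T=\sum t_{j_1\dots j_k}v_{j_1}\otimes\dots\otimes v_{j_k}$, and let $\sum'$ run over the nonconstant index vectors in $\{1,\dots,d\}^k$. This basis has Gram matrix $\Sigma^{\otimes k}$, so

$$
\langle T,H_kT\rangle\ge\kappa^{-k}\sum{}'\,t_{j_1\dots j_k}^2\ge\kappa^{-2k}\,\mathrm{dist}(T,\mathcal V_k)^2 .
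$$

This settles any bounded range of $k$.

For large $k$ we may assume $T\perp\mathcal V_k$ and $\|T\|=1$. The matrix $B_0+B_j$ fixes $v_j$. As it is a rank-one perturbation of $B_0$, its other eigenvalues are at most $\theta$. Put $m=\lfloor k/2\rfloor$ and $R=\lfloor\sqrt k\rfloor$. Split each of the last $m$ tensor factors into $\mathbb Rv_j\oplus v_j^\perp$, and let $\Pi_j$ project onto the part in which at most $R$ of them lie in $v_j^\perp$. This projection commutes with $(B_0+B_j)^{\otimes m}$, which has norm at most $\theta^R$ on the complementary part. From

$$
E_j^{(k)}=E_j^{(k-m)}\otimes(B_0+B_j)^{\otimes m}+B_0^{\otimes(k-m)}\otimes E_j^{(m)}
$$

we therefore get

$$
\sum_jE_j^{(k)}\le(\theta^R+\theta^{k-m})I+\sum_j(B_0+B_j)^{\otimes k}\,\Pi_j .
$$

Since $\Pi_jT\perp v_j^{\otimes k}$, the quadratic form of the last sum at $T$ is at most $\theta\|\sum_j\Pi_j\|$.

Each $\Pi_j$ is a sum of at most $(k+1)^R$ product projections, and so $\|\Pi_i\Pi_j\|\le(k+1)^{2R}|\Sigma_{ij}|^{m-2R}$. Also $|\Sigma_{ij}|\le1-1/\kappa$ for $i\ne j$, and $\sum_j\Sigma_{ij}^2\le\kappa^2$. The Schur test gives

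$$
\Big\|\sum_j\Pi_j\Big\|\le\max_i\sum_j\|\Pi_i\Pi_j\|\le1+(k+1)^{2R}\kappa^2(1-1/\kappa)^{m-2R-2}.
$$

The right-hand side tends to one as $k\to\infty$. Hence $\langle T,H_kT\rangle\ge(1-\theta)/2$ for all $k\ge k_0(\kappa)$. □

## Appendix B: Proof of Theorem 2

Fix $\lambda'>\lambda$, a small $\delta>0$ and a constant $A\ge1$. Choose $f_1>f_0$ with $f_1u_0<\min(\tau,1-\tau)$, and put $\sigma_1^2=\tau(1-\tau)/f_1^2$. Choose a $C^\infty$ function $0\le\chi\le1$ with support in $(0,1)^d$. We can arrange that

$$
\lambda'\sigma_1^2\|\chi\|_2^2>\lambda\sigma^2. \tag{6}
$$

### The alternatives

Let $F_0$ be the uniform distribution on $[-\tau/f_1,(1-\tau)/f_1]$, and let

$$
\xi(y)=\frac{\tau-1\{y\le0\}}{\sqrt{\tau(1-\tau)}} .
$$

Under $F_0$ this variable has mean zero and variance one. Denote its two values by $\xi_-<0<\xi_+$. For small $|\mu|$ let $F_\mu$ have density $1+\mu\xi$ with respect to $F_0$. Its $\tau$-quantile is $\sigma_1\mu/(1+\mu\xi_\pm)$, where the sign is that of $\mu$, and it satisfies the inequalities of Assumption 2.

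Divide the cube into $K=h^{-d}$ cells of side $h=1/\lceil n^{1/(2s+d)}\rceil$. Let $\chi_k$ be the copy of $\chi$ rescaled to cell $k$. For integers $t$ between $t_0=\lceil n^{2s/(2s+d)+\delta}\rceil$ and $t_1=\lfloor n^{1-\delta}\rfloor$ put

$$
\mu_t=\frac{A}{\sqrt t},\qquad \pi_t=\frac{\lambda'\ell\,t}{A^2n},\qquad w_t=\frac1{t\ell'},
$$

where

$$
\ell'=\sum_{t=t_0}^{t_1}\frac1t=\Big(\frac{d}{2s+d}-2\delta+o(1)\Big)\ell .
$$

Under the prior of scale $t$, let $\varepsilon_1,\dots,\varepsilon_K$ be independent, equal to $\pm1$ with probability $\pi_t/2$ each and zero otherwise. The response at $x$ has distribution $F_{\mu(x)}$, where $\mu(x)=\mu_t\sum_k\varepsilon_k\chi_k(x)$.

The function $\mu(\cdot)$ has constant sign on each cell. Hence $Q$ is smooth, and its Hölder norm is $O(\mu_th^{-s})=o(1)$. Also $Q=(1+o(1))\sigma_1\mu(\cdot)$ uniformly. Since $\pi_tK\to\infty$, we have $\|\mu(\cdot)\|_2^2=(1+o_P(1))\pi_t\mu_t^2\|\chi\|_2^2$.

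Let $\Pi$ be the orthogonal projection onto $\mathcal M\cap L^2$. Then $E\|\Pi\mu(\cdot)\|_2^2=\pi_t\mu_t^2\sum_k\|\Pi\chi_k\|_2^2$. For $\mathcal M=\mathcal A$ the last sum is at most $dh^{d-1}$, because each one-dimensional marginal of $\chi_k$ is bounded by $h^{d-1}$ and supported on an interval of length $h$. For parametric $\mathcal M$ it is at most $h^d\dim\mathcal M$, by Bessel's inequality. By (6), the model therefore satisfies Assumptions 2 and 3 and $\Delta(Q,\mathcal M)\ge\rho_n$ with prior probability tending to one, uniformly in $t$.

### Reduction to coins

Associate with cell $k$ a coin whose flips $\xi_{k,1},\xi_{k,2},\dots$ take the values $\xi_\pm$ and have mean $\varepsilon_k\mu_t$. A response at a point $x$ of this cell can be generated from one flip. Keep the flip with probability $\chi_k(x)$, and otherwise replace it by an independent flip of mean zero. Then draw $Y$ from $F_0$ conditionally on this value of $\xi(Y)$. This mechanism depends neither on $t$ nor on the $\varepsilon_k$.

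It thus suffices to consider an arbitrary sequence of tests based on $n$ sequentially allocated flips, with level $\alpha$ when all means are zero. All probabilities below refer to this null model. Let $T_k$ be the number of flips made with coin $k$, and put

$$
S_{k,t}=\sum_{i\le t}\xi_{k,i},\qquad Z_{k,t}=\frac{S_{k,t}}{\sqrt t},\qquad Z^*=\max_{k\le K,\,t\le n}|Z_{k,t}| .
$$

The variables $Z_{k,t}$ are uniformly sub-Gaussian. Therefore

$$
E[e^{CZ^*}]=n^{o(1)}\quad\text{for every fixed }C. \tag{7}
$$

### The likelihood ratio

The prior of scale $t$ has likelihood ratio

$$
\Lambda_t=\prod_k\big(1-\pi_t+\pi_tL_k(T_k)\big),\qquad L_k(u)=\frac12\sum_{\pm}\prod_{i\le u}(1\pm\mu_t\xi_{k,i}).
$$

Put $\bar L_k=L_k(T_k\wedge t)$. We use $L_k(T_k)\ge\bar L_k1\{T_k<t\}$ and the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Since at most $n/t$ coins have $T_k\ge t$, this gives

$$
\log\Lambda_t\ge-\pi_t\sum_kL_k(t)1\{T_k\ge t\}-R_t, \tag{8}
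$$

where

$$
R_t=\pi_t\Big|\sum_k(\bar L_k-1)\Big|+\pi_t^2\sum_k(\bar L_k-1)^2+\frac{\pi_t^2n}{t}.
$$

The variables $\bar L_k-1$ are terminal values of martingales that never move at the same step. Their increments are bounded by $C\mu_te^{AZ^*}$. By (7),

$$
E\Big(\sum_k(\bar L_k-1)\Big)^2=\sum_kE(\bar L_k-1)^2\le\mu_t^2n^{1+o(1)} .
$$

Since $\pi_t^2\mu_t^2n=\pi_t\lambda'\ell\le n^{-\delta+o(1)}$, we obtain $\max_tE[R_t]\to0$.

The identity $\xi^2=1+(\xi_++\xi_-)\xi$ and a Taylor expansion give

$$
\log\prod_{i\le t}(1\pm\mu_t\xi_{k,i})=\pm AZ_{k,t}-A^2/2+O\big((1+Z^*)/\sqrt{t_0}\big).
$$

Define $r(z)=A^{-2}e^{-A^2/2}\cosh(Az)$. Averaging (8) over the scales yields

$$
\sum_tw_t\log\Lambda_t\ge-(1+o_P(1))\frac{\lambda'\ell}{n\ell'}\sum_k\sum_{t=1}^{T_k\wedge t_1}r(Z_{k,t})-o_P(1). \tag{9}
$$

The next lemma bounds the time that any allocation can spend on coins that look biased. It is the source of the sharp constant.

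**Lemma 2** *For every sequence of sequential allocations,*

$$
\sum_k\sum_{t=1}^{T_k\wedge t_1}r(Z_{k,t})\le\Big(\frac{1+A^{-2}}{2\varphi(1)}+o_P(1)\Big)n .
$$

*Proof* Put $H(z)=z^2-1$, so that $\int_1^\infty H\varphi=\varphi(1)$. Let $C_A=\varphi(1)^{-1}\int_1^\infty H\varphi r$ and $G=C_A-r$. Since $2A^2\varphi(z)r(z)=\varphi(z-A)+\varphi(z+A)$, we have

$$
C_A\le\frac{1+A^{-2}}{2\varphi(1)}.
$$

The even function $G$ decreases on $[0,\infty)$ and satisfies $\int_1^\infty H\varphi G=0$. Hence $G\ge0$ on $[-1,1]$, and

$$
\Psi(y)=2\int_1^yH\varphi G=-2\int_y^\infty H\varphi G
$$

satisfies $0\le\Psi(y)\le Ce^{Cy}\varphi(y)$ for $y\ge1$. Define $v=0$ on $[-1,1]$ and

$$
v(z)=H(z)\int_1^{|z|}\frac{\Psi(y)}{\varphi(y)H(y)^2}\,dy\qquad(|z|>1).
$$

The function $\Psi$ has a double zero at $1$, so the integrand is analytic there. Thus $v$ is nonnegative, continuously differentiable and piecewise smooth, and $v,v',v''$ are $O(e^{C|z|})$. Differentiating $\varphi\,(Hv'-H'v)=\Psi$ shows that

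$$
\tfrac12v''(z)+v(z)-\tfrac z2v'(z)\le G(z)\qquad(|z|\ne1), \tag{10}
$$

with equality for $|z|>1$.

Let $V(t,b)=t\,v(b/\sqrt t)$ and $z=b/\sqrt t$, where $t\ge1$. By Taylor's formula with integral remainder, $E[V(t+1,b+\xi)]-V(t+1,b)$ is an average of values of $v''/2$. Similarly, $V(t+1,b)-V(t,b)$ is an average of values of $y\mapsto v(y)-yv'(y)/2$. In both cases the arguments $y$ satisfy $|y-z|\le C(1+|z|)/\sqrt t$ and $|y|\le|z|+C$. The functions $G$ and $v(y)-yv'(y)/2$ are locally Lipschitz with constants $O(e^{C|y|})$. Therefore (10) implies

$$
E[V(t+1,b+\xi)]-V(t,b)\le G(z)+Ce^{C|z|}t^{-1/2}.
$$

Put $T_k'=T_k\wedge t_1$ and $V(0,0)=0$. Sum the last inequality over the flips numbered $2,\dots,T_k'$ of all coins, in the order in which they are made. Since $\sum_k\sqrt{T_k'}\le\sqrt{Kn}$, we get

$$
0\le\sum_kV(T_k',S_{k,T_k'})\le CK+\sum_k\sum_{1\le t<T_k'}G(Z_{k,t})+Ce^{CZ^*}\sqrt{Kn}+M_n .
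$$

Here $M_n$ is the terminal value of a martingale with $n$ increments, each bounded by $C\sqrt{t_1}e^{CZ^*}$. By (7), $E[M_n^2]\le n^{2-\delta+o(1)}$. Because $K=O(n^{d/(2s+d)})$, the other error terms are also $o_P(n)$, and so is $\sum_kr(Z_{k,T_k'})$, taken over the coins that were flipped. Inserting $G=C_A-r$ and $\sum_kT_k'\le n$ proves the lemma. □

By (9) and Lemma 2, we have $\sum_tw_t\log\Lambda_t\ge-\vartheta-o_P(1)$, where

$$
\vartheta=\frac{\lambda'(1+A^{-2})}{2\varphi(1)}\Big(\frac{d}{2s+d}-2\delta\Big)^{-1}.
$$

Jensen's inequality gives $\sum_tw_t\Lambda_t\ge e^{-\vartheta}-o_P(1)$. The maximal type II error is therefore at least

$$
E\Big[1\{\text{accept}\}\sum_tw_t\Lambda_t\Big]-o(1)\ge(1-\alpha)e^{-\vartheta}-o(1).
$$

Finally let $\lambda'\downarrow\lambda$, $\delta\downarrow0$ and $A\to\infty$. □

## Appendix C: Proof of Theorem 3

In view of Theorem 2, only the upper bound is needed. We first construct the stopping rule.

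Consider a coin with two values $\xi_-<0<\xi_+$, where $\xi_-\xi_+=-1$ and $|\xi_\pm|\le B$. A flip with mean zero has variance one, and we call it *neutral*. Let $S_t$ be the sum of the first $t$ flips. Put $q_1=1$ and, for $t\ge2$,

$$
U_t=\frac{S_t^2-\sum_{i\le t}\xi_i^2}{t(t-1)},\qquad q_t=B^{-2}\,U_t^+\,1\{S_t>0\}.
$$

Both are functions of $S_t$, and $0\le q_t\le1$.

**Lemma 3** *There are nondecreasing functions $c_t$ with values in $[0,1]$, with $c_t(b)=1$ for $b\ge\sqrt t+C$, such that the following holds. Continue after flip $t$ with probability $c_t(S_t)$, and let $T$ be the number of flips made. For independent flips with any common mean $\mu$,*

$$
P(T>t)=E[q_t],\qquad P(T=\infty)=B^{-2}(\mu^+)^2. \tag{11}
$$

*Moreover, for every $\epsilon>0$ there is $C_\epsilon$ such that, for all $t\ge C_\epsilon$ and all $\mu\ge0$,*

$$
P(T>t)\le B^{-2}\,\frac{\varphi(1)+\epsilon}{t}+C_\epsilon\mu^2. \tag{12}
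$$

*Proof* Conditional expectations given $S_t$ do not depend on $\mu$. By exchangeability, $E[U_{t-1}|S_t]=U_t$ for $t\ge3$, which is the reverse martingale property of $U$-statistics [Berk (1966)]. If $q_t>0$, then $S_t>|\xi_t|$ and hence $S_{t-1}>0$. It follows that $E[q_{t-1}|S_t]\ge q_t$.

Define $c_1=1$ and $c_t(S_t)=q_t/E[q_{t-1}|S_t]$, with $0/0=0$. Induction gives $P(T>t|S_t)=q_t$. Together with the law of large numbers this proves (11).

We have $q_t>0$ exactly when $S_t$ exceeds the positive root of $b^2-(\xi_++\xi_-)b-t$. Call such states positive, and index the states by the number $i$ of positive flips. Suppose that $t\ge3$ and that state $i-1$ is positive at time $t$. Then one of its predecessors is positive at time $t-1$, and therefore so are all predecessors of state $i$. Hence $c_t=1$ at state $i$.

Thus $c_t$ is zero below the lowest positive state and one above it. At time $2$ only the top state is positive. This proves the assertions about $c_t$.

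If $t\to\infty$ and $t\mu^2\to0$, the central limit theorem and boundedness of the fourth moments of $S_t/\sqrt t$ give

$$
tB^2E[q_t]\to\int_1^\infty(z^2-1)\varphi(z)\,dz=\varphi(1).
$$

If $t\mu^2$ is bounded away from zero, use $tB^2E[q_t]\le2B^2+2t\mu^2$ instead. These two facts imply (12). □

Because the $c_t$ are nondecreasing, raising the means of some of the flips makes $T$ stochastically larger.

### The test

Put

$$
M=\ell\,n^{-s/(2s+d)},\qquad t_0=\lfloor M^{-2}\ell^{-4}\rfloor,\qquad t_1=\lfloor n\ell^{-1/2}\rfloor,\qquad\eta=\ell^{1/8}t_1^{-1/2}.
$$

Note that $\eta=o(\rho_n)$ and $\log(t_1/t_0)\sim\ell d/(2s+d)$.

Choose points $z_i$ and a basis $\psi_i$ of $\mathcal M$ with $\psi_i(z_j)=\delta_{ij}$. At each $z_i$ form the interval (2) from $t_1$ replicates, and call it $I_i$. Let $\underline a(x)$ and $\overline a(x)$ be the minimum and maximum of $\sum_iy_i\psi_i(x)$ over $y_i\in I_i$. This stage uses $o(n)$ runs.

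The remaining runs are spent on independent trials. In each trial draw $X$ uniformly, and choose one of the two coins

$$
\xi=\frac{\tau-1\{Y\le\overline a(X)\}}{\sqrt{\tau(1-\tau)}},\qquad\xi=\frac{1\{Y<\underline a(X)\}-\tau}{\sqrt{\tau(1-\tau)}}
$$

with probability $1/2$ each. A flip is a new response at $X$. Apply the rule of Lemma 3, with the same $B$ for both coins, but replace the first $t_0$ flips by simulated neutral flips, which cost no runs. If $T>t_1$, stop the rule and make $t_1$ fresh flips. The trial succeeds if their average exceeds $\eta$. We reject if a successful trial is completed.

Under the hypothesis, (3) shows that the band $[\underline a,\overline a]$ contains $a$ except with probability $O(e^{-2\ell^{1/4}})$. In that case all coins have nonpositive mean. At most $n/t_1$ confirmations can be completed, and each succeeds with probability at most $e^{-c\ell^{1/4}}$. Hence the level tends to zero uniformly. Independent randomization raises it to $\alpha$ and multiplies the type II error by $1-\alpha+o(1)$.

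### The success probability

Under an alternative put $a_Q=\sum_iQ(z_i)\psi_i$ and $R=Q-a_Q$. Then $\|R\|_2\ge\rho_n$, and $R$ has bounded Hölder norm. With probability tending to one, both edges of the band are within $C\eta$ of $a_Q$. We condition on such a band. Where $|R(X)|>C\eta$, Assumption 2 shows that one of the two coins has mean

$$
\mu\ge\sigma^{-1}\min\big(|R(X)|-C\eta,\,u_0\big). \tag{13}
$$

Let $p(\mu)$ be the success probability given the chosen coin and its mean $\mu$. For $\mu\ge2\eta$ the confirmation succeeds with probability $1-o(1)$.

Suppose that $2\eta\le\mu\le M$. The likelihood ratio of $t_0$ real flips to $t_0$ neutral flips is $\prod_{i\le t_0}(1+\mu\xi_i)\le e^{\mu S_{t_0}}$. This is at most $e^{1/\ell}$ unless $S_{t_0}>\ell\sqrt{t_0}$, an event of probability at most $e^{-c\ell^2}=o(\eta^2)$ for real flips. Using (11), and monotonicity for $\mu>M$, we obtain

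$$
p(\mu)\ge(1-o(1))B^{-2}\min(\mu,M)^2\qquad\text{uniformly in }\mu\ge2\eta. \tag{14}
$$

We claim that $\|\min(|R|,\sigma M)\|_2\ge\rho_n$ for large $n$. This is clear if $\|R\|_\infty\le\sigma M$. Otherwise take $x_0$ with $|R(x_0)|>\sigma M$, and a cube in $[0,1]^d$ of side $cM^{1/s}$ that contains $x_0$. For small $c$, the Taylor polynomial of $R$ at $x_0$ is within $\sigma M/4$ of $R$ on this cube. By Markov's inequality for polynomials, its absolute value exceeds $\sigma M/2$ on a fixed fraction of the cube. The squared norm is then at least $cM^{2+d/s}=c\ell^{2+d/s}/n\ge\rho_n^2$, which proves the claim.

Combining the claim with (13), (14) and $\eta=o(\rho_n)$ gives

$$
p=E[p(\mu)]\ge(1-o(1))\frac{\rho_n^2}{2B^2\sigma^2}=(1-o(1))\frac{\lambda\ell}{2B^2n}. \tag{15}
$$

### The cost

A trial uses

$$
N=\sum_{t=t_0}^{t_1-1}1\{T>t\}+t_11\{T>t_1\}\le2t_1=o(n)
$$

runs. If $\mu\le M$, compare with independent flips of mean $\mu^+$ and use (12). This gives

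$$
E[N|\mu]\le B^{-2}(\varphi(1)+\epsilon)\big(\log(t_1/t_0)+2\big)+2C_\epsilon t_1(\mu^+)^2 .
$$

The last term is $o(\ell)$ if $\mu<2\eta$. Otherwise it is $o(n)\,p(\mu)$ by (14).

If $\mu>M$, put $t_2=\lceil\ell^2M^{-2}\rceil$. By Hoeffding's inequality, we have $S_t>Mt/2\ge\ell\sqrt t/2$ for all $t_2\le t\le t_1$, except with probability $ne^{-c\ell^2}$. Outside this exceptional event the rule does not stop between $t_2$ and $t_1$. Therefore

$$
E[N|\mu]\le t_2P(T>t_0)+2t_1P(T>t_1)+o(1)\le C\ell^6+o(n)\,p(\mu)=o(n)\,p(\mu),
$$

where we used $P(T>t_0)\le C/t_0$ and $np(\mu)\ge cnM^2\ge cn^{d/(2s+d)}$.

As $\epsilon$ was arbitrary, we have shown that

$$
E[N]\le B^{-2}\big(\varphi(1)+o(1)\big)\frac{d}{2s+d}\,\ell+o(n)\,p .
$$

By (15), Lemma 1 applies with $\vartheta=\lambda(1+2s/d)/(2\varphi(1))$. All estimates are uniform over the alternatives, which completes the proof. □

## Appendix D: Proof of Theorem 4

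For the upper bound, modify the trials of Sect. 2 as follows. Let $J$ be the largest integer with $4^J\le n\ell^{-3/2}$. At scale $j$ make a single check with parameters $(\lceil2\ell/\eta_j^2\rceil,\eta_j)$, and call the trial successful if it raises a flag. The costs do not depend on the responses, so the whole design can be drawn in advance.

By (3) the level is at most $8n^{-3}$. We have $N=o(n)$ and $E[N]\le C\ell^2$. Since $4^{-J}=o(\bar\rho_n^2)$, the argument for (5) gives $p\ge c\lambda\ell^2/n$. Lemma 1 and independent randomization prove the first assertion.

For the lower bound, use the priors and coins of Appendix B with $A=1$, $\lambda'=2\lambda$, a fixed small $\delta$, and $\pi_t=\lambda'\ell^2t/n$. As shown there, the priors concentrate on alternatives at distance at least $\bar\rho_n$. The numbers $T_k$ are now independent of the flips.

Let $N_t$ be the number of coins with $T_k>\delta\ell t/2$, and let $\Lambda_t'$ be the product of the factors of $\Lambda_t$ that belong to the other coins. Then $\Lambda_t\ge(1-\pi_t)^{N_t}\Lambda_t'$. Given the design, $\Lambda_t'$ has mean one and second moment at most

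$$
\exp\Big\{\pi_t^2\sum_{k:\,T_k\le\delta\ell t/2}\big(e^{T_k/t}-1\big)\Big\}\le\exp\big\{\pi_t^2n^{1+\delta/2}/t\big\}=1+o(1),
$$

uniformly in $t$. Hence $\max_tE|\Lambda_t'-1|\to0$. Moreover, for every design,

$$
\sum_tw_t\pi_tN_t=\frac{\lambda'\ell^2}{n\ell'}\sum_tN_t\le\frac{\lambda'\ell^2}{n\ell'}\cdot\frac{2n}{\delta\ell}\le C\lambda .
$$

By Jensen's inequality, $\sum_tw_t(1-\pi_t)^{N_t}\ge e^{-2C\lambda}$. The maximal type II error is therefore at least $(1-\alpha)e^{-2C\lambda}-o(1)$. □
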